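# Redundant but Unprunable: The Exact Polynomial-Time Limits of Sensitivity-Informed Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a neural network layer can be pruned in polynomial time. A simple rule keeps weights of large sensitivity, samples those of intermediate sensitivity, and drops the rest. For every histogram of sensitivities, every level of input correlation, and every sparsity, we show that its mean-square error guarantee is NP-hard to improve. This holds even for a single neuron that can lose 99.9% of its weights with no error, and even if the compressor may retrain or change the architecture. When the input covariance is bounded below, better guarantees become possible. We show that one algorithm, a semidefinite program followed by a Gaussian shift of the weights, then attains the optimal polynomial-time guarantee. This second result covers unstructured, $N{:}M$ and block pruning, as well as quantization.

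## 1 Introduction

Trained networks are often highly redundant, and pruning tries to turn that redundancy into smaller models. The cheapest pruning methods score each weight separately and then threshold or sample. They ignore the possibility that a few well-chosen weights, suitably refitted, could replace all the others.

Baykal et al. [1] gave guarantees for three such methods, based on a data-informed score called sensitivity. SiPPDet thresholds, SiPPRand samples, and SiPPHybrid picks the better of the two. Their bounds compare the pruned network with the original, but not with the best pruned network. This leaves two questions. What is the right way to mix thresholding and sampling? And if a much smaller subnetwork exists, as the lottery ticket hypothesis suggests [7], can an efficient algorithm use that fact to beat sensitivities?

We answer both for the mean-square error of a layer, assuming only $\mathrm P\ne\mathrm{NP}$. Our contributions are:

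1. **An optimal hybrid.** A rule with two thresholds interpolates between deterministic and randomized pruning. Its guarantee cannot be improved in polynomial time, for any sensitivity histogram and budget, even when an arbitrarily sparse exact subnetwork exists (Theorem 4).
2. **A limit on relative-error pruning.** It is NP-hard to tell whether a ReLU neuron can be pruned by 99.9% exactly, or whether every network with half as many weights violates the relative-error criterion of [1] on almost a quarter of the inputs (Corollary 5).
3. **A universally optimal algorithm.** For well-conditioned layers and every local compression format, we give one algorithm such that any layer on which it performs badly yields a matching NP-hardness result (Theorem 6).

## 2 Related Work

**Traditional approaches.** Saliency-based pruning goes back to [2, 3]. Magnitude pruning [4] remains a standard baseline. The score we use is the one in Wanda [5], and the objective we use is the layer reconstruction error minimized by SparseGPT [6].

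**Pruning by sampling.** The sensitivity in [1] is the largest relative contribution of a weight over a batch. We use its root-mean-square counterpart. The unbiased limit of our hybrid rule is the resampling scheme of Fearnhead and Clifford [8].

**Theoretical foundations.** Sparse regression is hard to solve and to approximate [9, 10], as is satisfying many real linear equations [11]. These results do not give a tight error at a given density. The closest work is by Lin, Mirrokni and Woodruff [13]. Under a Small-Set Expansion hypothesis, they show that the sparsity overhead $O(\kappa)$ of [12], where $\kappa$ is a restricted condition number, cannot be lowered to $O(\kappa^{1-\gamma})$. We determine the whole trade-off between size and error, separately for each histogram and spectral range.

Theorem 4 is an analogue of Håstad's approximation resistance [14]. Theorem 6 is an analogue of Raghavendra's theorem for constraint satisfaction [15] and of the Khot–Naor theorem for kernel clustering [16], both proved from the Unique Games Conjecture. We take the subspace of consistent coefficients and its decoding (Lemma 7) from Guruswami et al. [17] and Briët, Regev and Saket [18]. Related semidefinite relaxations of variable selection appear in [19]. The new ingredients are the exact match between rounding and reduction, and a construction with many variance scales that makes every histogram resistant.

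## 3 Background

**Network notation.** The pre-activation of a layer is linear in its weights. For weights $c$ it equals $\sum_l c_l\Phi_l(x)$, where $\Phi_l(x)$ is the pre-activation when weight $l$ is one and all others are zero. This includes layers with parameter sharing. Let $\Sigma_{ll'}=\mathbb E_x\langle\Phi_l(x),\Phi_{l'}(x)\rangle$, taken over the data distribution or a calibration batch. Replacing the trained weights $w$ by $c$ has mean-square error
$$\mathrm{Err}(c)=(c-w)^\top\Sigma\,(c-w).$$

**Formats.** The weights are divided into $n$ *cells* $w_1,\dots,w_n\in\mathbb R^M$. A *format* is a finite list $\mathcal A$ of rational affine subspaces of $\mathbb R^M$, called *patterns*, with rational prices $\ell(A)\ge0$. A vector $c$ is in the format if each cell lies in some pattern. Its *size* is the sum over cells of the cheapest such price.

| Format | Patterns and prices |
|---|---|
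| Unstructured ($M=1$) | $\{0\}$ at price 0, $\mathbb R$ at price 1 |
| $N{:}M$, with $0<N<M$ | the $N$-dimensional coordinate subspaces, at price 0 |
| Block | $\{0\}$ at price 0, $\mathbb R^M$ at price $M$ |
| Quantization | finitely many points, priced by code length |

**Instances.** For $0\le\eta<1\le\Gamma$, the class $\mathcal C(\eta,\Gamma)$ consists of the pairs $(w,\Sigma)$ with $\eta I\preceq\Sigma\preceq\Gamma I$ and diagonal blocks $\Sigma_{jj}\preceq I$.

When $M=1$ we can rescale so that $\Sigma_{jj}=1$. Then $|w_j|$ is the root-mean-square contribution of weight $j$, which we call its *sensitivity*, and $\Gamma$ bounds the correlation among inputs.

The *histogram* of an instance is the empirical distribution of its cells. We write $\operatorname{avg}$ for a uniform average. All constants in hardness statements are rational.

**Problem definition.** A *$(q,\rho)$-ticket* is a vector in the format with size at most $qn$ and error at most $\rho n$. Given that a ticket exists, we want to find in polynomial time a vector $c$ in the format with small
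$$\mathrm{cost}(c)=\mathrm{Err}(c)+\tau^2\,\mathrm{size}(c).$$
Varying $\tau>0$ traces the trade-off between expected size and expected error.

**Arbitrary compressors.** Every instance with $M=1$ is realized by one neuron $\langle w,x\rangle$ with input $x\sim\mathcal N(0,\Sigma)$. Gaussian conditional expectations are linear. Hence no function of the inputs $(x_j)_{j\in J}$ predicts $\langle w,x\rangle$ better than the best $c$ supported on $J$. A network with $k$ connections reads at most $k$ inputs. Our lower bounds for unstructured pruning therefore apply to retraining, distillation and architecture search.

## 4 Method

Algorithm 1 solves a relaxation (Relax), uses it to move the weights (Shift), and rounds each cell independently (Sparsify). Throughout, $B=I-\Sigma/\Gamma$, so that $0\preceq B\preceq I$.

> **Algorithm 1** (input: $w,\Sigma,q,\tau$)
> 1. $(\bar u,Y)\leftarrow$ Relax$(w,\Sigma,q)$.
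> 2. For each $(s,t)$ in the grid of Appendix B.4:
>    - draw $g\sim\mathcal N(0,Y-\bar u\bar u^\top)$ and set $z\leftarrow w+B(t\bar u+sg)$;
>    - set $c_j\leftarrow$ Sparsify$(z_j)$ independently for every cell $j$.
> 3. Return the vector $c$ of least cost.

**Sparsify$(z)$.** For $z\in\mathbb R^M$ define
$$h(z)=\inf\Big\{\Gamma\|z-\mathbb EC\|^2+\mathbb E\|C-\mathbb EC\|^2+\tau^2\,\mathbb E\,\ell(A)\Big\},\tag{1}$$
where the infimum is over finitely supported random pairs $(C,A)$ with $C\in A\in\mathcal A$. Sparsify outputs a draw of an optimal $C$. Bias is charged $\Gamma$ times as much as variance, because biases can add up across correlated inputs.

In the unstructured format the rule is explicit:

| Sensitivity | Action | $h(z)$ |
|---|---|---|
| $\lvert z\rvert\ge\tau$ | keep $z$ | $\tau^2$ |
| $\tau/\Gamma<\lvert z\rvert<\tau$ | output $\tau\operatorname{sign}z$ with probability $\frac{\Gamma\lvert z\rvert/\tau-1}{\Gamma-1}$, otherwise 0 | $\tau^2-\frac{\Gamma}{\Gamma-1}(\tau-\lvert z\rvert)^2$ |
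| otherwise | output 0 | $\Gamma z^2$ |

For $\Gamma=1$ this is thresholding, as in SiPPDet. As $\Gamma\to\infty$ it becomes unbiased sampling in proportion to sensitivity, as in SiPPRand.

**Relax$(w,\Sigma,q)$.** Think of $\bar u$ and $Y$ as the first two moments of a random vector $u$. Then $z=w+Bu$ has mean $w+d$, where $d=B\bar u$, and covariance $B(Y-\bar u\bar u^\top)B$. Let $S_j$ be the diagonal blocks of this covariance.

Let $Q_j$ be the second-moment matrix of $(1,z_j)$, indexed from zero. It is an affine function of $(\bar u,Y)$. Let $D_A$ be the symmetric matrix with $\operatorname{dist}(z,A)^2=(1,z)^\top D_A(1,z)$. We solve
$$\begin{aligned}\text{minimize}\quad&\langle\Sigma B,Y\rangle+\Gamma\sum_{j,A}\langle D_A,P_{jA}\rangle\\ \text{subject to}\quad&Y\succeq\bar u\bar u^\top,\quad P_{jA}\succeq0,\quad\sum_AP_{jA}=Q_j,\quad\sum_{j,A}\ell(A)(P_{jA})_{00}\le qn.\end{aligned}\tag{2}$$

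**Shift.** Put $\alpha=\bar u^\top\Sigma B\bar u/n$ and $\beta=\langle\Sigma B,Y-\bar u\bar u^\top\rangle/n$. With $G_j\sim\mathcal N(0,S_j)$, define
$$R(s,t)=\operatorname*{avg}_j\mathbb E\,h(w_j+td_j+sG_j)+t^2\alpha+s^2\beta,\qquad R=\inf_{s\ge0,\ t\in\mathbb R}R(s,t).\tag{3}$$
The choice $s=t=0$ is pruning by sensitivity alone.

## 5 Analysis

We first state the guarantees of the algorithm. We then show that the expression (3) is also a hardness threshold, and derive the main theorems. Full proofs are in Appendix B.

### Error guarantees for Sparsify and Relax

**Lemma 1 (Rounding).** *Let $(w,\Sigma)\in\mathcal C(0,\Gamma)$ and $z=w+Bu$. If the random cells $c_j$ are independent, then*
$$\mathbb E\,\mathrm{Err}(c)\le u^\top\Sigma Bu+\sum_j\Big(\Gamma\|z_j-\mathbb Ec_j\|^2+\mathbb E\|c_j-\mathbb Ec_j\|^2\Big).$$
*In particular, applying Sparsify to $z$ has expected cost at most $u^\top\Sigma Bu+\sum_jh(z_j)$.*

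**Lemma 2 (Relaxation).** *If a $(q,\rho)$-ticket exists, then (2) has value at most $\rho n$.*

### Planting a ticket

**Definition (Local model).** A local model consists of:

- rational cells $w_1,\dots,w_{n_0}$;
- for each $j$, a finitely supported random pair $(Z_j,A_j)\in\mathbb Q^M\times\mathcal A$ with rational probabilities;
- two rationals $\kappa_1,\kappa_2\ge0$.

For such a model put $d_j=\mathbb EZ_j-w_j$ and $S_j=\operatorname{Cov}Z_j$, and
$$\alpha=\kappa_1\operatorname*{avg}_j\|d_j\|^2,\qquad \beta=\kappa_2\operatorname*{avg}_j\operatorname{tr}S_j,$$
$$q_0=\operatorname*{avg}_j\mathbb E\,\ell(A_j),\qquad \rho_0=\Gamma\operatorname*{avg}_j\mathbb E\operatorname{dist}(Z_j,A_j)^2+\alpha+\beta.$$
Define $R$ by (3).

**Theorem 3 (Planting).** *Fix a local model with $\kappa_i\Gamma/(\kappa_i+\Gamma)\ge\eta$ for $i=1,2$. Assume that either*

*(i) $\kappa_1,\kappa_2>0$, or*

*(ii) the format is unstructured, $d=0$, and every $S_j>0$.*

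*Fix $\gamma>0$. Among instances in $\mathcal C(\eta,\Gamma)$ that have the histogram of $(w_j)$ and satisfy $\Sigma_{jj}\succeq(1-\gamma)I$, it is NP-hard to distinguish the following cases.*

- *Yes: there is a $(q_0,\rho_0)$-ticket.*
- *No: every vector in the format has cost at least $(R-\gamma)n$.*

The reduction builds a subspace of directions in which the weights can move cheaply. A satisfying assignment gives a move with the law of $Z_j$. Without one, every cheap move is no more useful than Gaussian noise with the same covariance, which is what Shift produces.

### Optimality of pruning by sensitivity

For a scalar histogram and a density $\mu\in(0,1)$, define
$$\psi(p)=\frac{\Gamma(1-p)}{1+(\Gamma-1)p},\qquad H(\mu)=\min\Big\{\operatorname*{avg}_jw_j^2\,\psi(p_j):\ p_j\in[0,1],\ \operatorname*{avg}_jp_j\le\mu\Big\}.$$
The minimum is attained by the keep probabilities of Sparsify for a suitable $\tau\geq 0$, with ties broken at random.

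**Theorem 4 (Sensitivities cannot be beaten).** *Fix any rational histogram, $\Gamma\ge1$, $\mu,q\in(0,1)$ and $\gamma>0$. Consider instances in $\mathcal C(0,\Gamma)$ with this histogram.*

*(a) In the unstructured format, Sparsify keeps at most $\mu n$ weights in expectation and has expected error at most $H(\mu)n$.*

*(b) In the unstructured format, it is NP-hard to distinguish the following cases.*

- *Yes: some $c$ with at most $qn$ nonzero weights has $\mathrm{Err}(c)=0$.*
- *No: for Gaussian inputs, every function of at most $\mu n$ inputs has mean-square error at least $(H(\mu)-\gamma)n$.*

*(c) In an $N{:}M$ format, let $H=\operatorname{avg}_jh(w_j)$. Sparsify has expected error at most $Hn$. It is NP-hard to distinguish instances whose best error is at most $\gamma n$ from those whose best error is at least $(H-\gamma)n$.*

For $\Gamma=1$, the rule in (a) keeps the weights of largest sensitivity, and the rule in (c) keeps the $N$ largest in each cell.

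The theorem also limits the problem posed in [1], which asks for $|\hat f(x)-f(x)|\le\varepsilon|f(x)|$ with probability $1-\delta$.

**Corollary 5 (Relative error).** *Fix $\mu,q\in(0,1)$ and $\gamma>0$. Let $f(x)=\max\{\langle w,x\rangle,0\}$ be a neuron with $n$ weights and Gaussian input. It is NP-hard to distinguish the following cases.*

- *Yes: the problem is solvable with $qn$ weights and $\varepsilon=\delta=0$.*
- *No: for every $\varepsilon<1$, every network with at most $\mu n$ connections has failure probability $\delta\ge\frac1\pi\arcsin\sqrt{1-\mu}-\gamma$.*

The bound approaches $1/4$ for $\mu=1/2$. It exceeds 3% even when only 1% of the weights are removed and $\gamma$ is small.

### Optimality for well-conditioned layers

**Theorem 6 (Universal optimality).** *Fix a format, $0<\eta<1\le\Gamma$, and $\tau,\gamma>0$. Let $(w,\Sigma)\in\mathcal C(\eta,\Gamma)$ be any rational instance with a $(q,\rho)$-ticket. Let $R$ be the value (3) at the solution computed by Relax.*

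*(a) Algorithm 1 has expected cost at most $R+\gamma$ per cell. It runs in polynomial time when $\operatorname{avg}_j\|w_j\|^2$ is bounded.*

*(b) Among instances in $\mathcal C(\eta,\Gamma)$ with the same histogram as $w$, it is NP-hard to distinguish those with a $(q+2\gamma,\rho+2\gamma)$-ticket from those on which every vector in the format costs at least $R-\gamma$ per cell.*

Take the supremum of $R$ over all instances with a given histogram and a $(q,\rho)$-ticket. Algorithm 1 attains this value, and up to arbitrarily small slack it is NP-hard to guarantee less. It is therefore the exact polynomial-time guarantee for these parameters. As usual, excluding randomized algorithms uses $\mathrm{NP}\ne\mathrm{RP}$.

## 6 Discussion

The Gaussian shift gives a real gain. Take the unstructured format with $\Gamma=\tau=1$ and all $w_j=1$. Then $h(z)=\min\{z^2,1\}$ and
$$R(s,0)=1-s\sqrt{2/\pi}\,\operatorname*{avg}_j\sqrt{S_j}+O(s^2).$$
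Any solution of (2) with nonzero variance therefore beats pruning by sensitivity alone. Theorem 4 shows that no fixed gain survives as $\eta\to0$.

The results have three limits. The lower bounds are worst-case, and do not say that layers produced by training are hard. The upper bounds concern one layer's reconstruction error, not the loss of a deep network. For $\eta>0$ the optimal guarantee is characterized variationally, not in closed form.

## 7 Conclusion

The existence of a small exact subnetwork does not, in the worst case, help an efficient algorithm to prune. Without further structure, a two-threshold mixture of the strategies in [1] is optimal for every sensitivity histogram. With a well-conditioned covariance, a semidefinite program and a Gaussian shift recover all of the additional redundancy that can be guaranteed in polynomial time.

## A Overview of Supplementary Material

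Appendix B proves the algorithmic lemmas (B.1), the planting theorem (B.2), the optimality of sensitivities (B.3), and universal optimality (B.4). Besides the central limit theorem, it uses two published results.

**Smooth Label Cover** ([17], as stated in [18, Theorem 2.1]). An instance is a regular graph with vertex set $\mathcal V$, together with a map $\varphi_{ev}:[r]\to[r']$ for each edge $e$ and endpoint $v$. A labeling $\mathcal V\to[r]$ satisfies an edge if the two labels have the same image.

For all $\zeta,\zeta'>0$ there are constants $r,r'$, and a constant $b$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:

- **(S1)** for each vertex $v$ and labels $i\ne i'$, at most a $\zeta'$ fraction of the edges $e$ at $v$ have $\varphi_{ev}(i)=\varphi_{ev}(i')$;
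- **(S2)** every preimage $\varphi_{ev}^{-1}(k)$ has at most $b$ elements;
- **(S3)** any $\gamma$ fraction of the vertices spans at least a $\gamma^2/2$ fraction of the edges.

**Esseen's inequality** [20]. There is an absolute constant $C_0$ such that, for independent real $X_i$ with independent copies $X_i'$ and any $\tau>0$,
$$\sup_x\ \mathbb P\Big(\Big|\sum_iX_i-x\Big|\le\tau\Big)\le C_0\Big(\sum_i\mathbb E\min\Big\{\frac{(X_i-X_i')^2}{4\tau^2},1\Big\}\Big)^{-1/2}.$$

## B Analysis

### B.1 Sparsify and Relax

**Properties of $h$.** The function $h$ is an infimum of functions $\Gamma\|z-m\|^2+K$ with $K\ge0$. Hence $\sqrt h$ is $\sqrt\Gamma$-Lipschitz, and $h$ is continuous with at most quadratic growth. Since $\Gamma\ge1$,
$$h(z)\ge\inf\mathbb E\|z-C\|^2=\min_A\operatorname{dist}(z,A)^2.\tag{4}$$

Replacing $C$ by $\mathbb E[C\mid A]$ does not increase (1). So it suffices to use one point $y_A$, with probability $p_A$, for each pattern. With $m=\sum_Ap_Ay_A$, the objective is
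$$\Gamma\|z\|^2-2\Gamma\langle z,m\rangle+(\Gamma-1)\|m\|^2+\sum_Ap_A\big(\|y_A\|^2+\tau^2\ell(A)\big).$$
This is convex in the variables $(p_A,p_Ay_A)$, so Sparsify solves a convex program of constant size.

In the unstructured format, let $C=y$ with probability $p$ and $C=0$ otherwise. Then
$$\min_y\ \big[\Gamma(z-py)^2+p(1-p)y^2\big]=z^2\psi(p),\qquad\text{attained at }y=\frac{\Gamma z}{1+(\Gamma-1)p}.\tag{5}$$
Thus $h(z)=\min_{p\in[0,1]}[z^2\psi(p)+\tau^2p]$. The derivative $\psi'(p)=-\Gamma^2/(1+(\Gamma-1)p)^2$ is nondecreasing, so $\psi$ is convex. Minimizing over $p$ gives the table in Section 4.

**Proof of Lemma 1.** Using $\Sigma=\Gamma(I-B)$, for all vectors $x,u$ we have
$$\Gamma\|x-Bu\|^2+u^\top\Sigma Bu-x^\top\Sigma x=\Gamma(x-u)^\top B(x-u)\ge0.$$
With $x=\mathbb Ec-w$, this gives $\mathrm{Err}(\mathbb Ec)\le\Gamma\|\mathbb Ec-z\|^2+u^\top\Sigma Bu$. By independence,
$$\mathbb E\,\mathrm{Err}(c)=\mathrm{Err}(\mathbb Ec)+\sum_j\operatorname{tr}(\Sigma_{jj}\operatorname{Cov}c_j).$$
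The claim follows from $\Sigma_{jj}\preceq I$. ∎

**Proof of Lemma 2.** Let $c$ be the ticket, with $c_j$ in its cheapest pattern $A_j$. Set $\bar u=c-w$ and $Y=\bar u\bar u^\top$. Set $P_{jA_j}=Q_j$ and all other $P_{jA}=0$. This point is feasible.

Here $z=w+B\bar u=c-\Sigma\bar u/\Gamma$, so the objective is at most
$$\bar u^\top\Sigma B\bar u+\Gamma\|z-c\|^2=\bar u^\top(\Sigma-\Sigma^2/\Gamma)\bar u+\bar u^\top\Sigma^2\bar u/\Gamma=\mathrm{Err}(c).\qquad∎$$

### B.2 Planting a ticket

A family $a=(a_v)_{v\in\mathcal V}$ of vectors in $\mathbb R^r$ is *consistent* if, for every edge $e=\{v,v'\}$ and every $k\in[r']$,
$$\sum_{i\in\varphi_{ev}^{-1}(k)}a_{v,i}=\sum_{i\in\varphi_{ev'}^{-1}(k)}a_{v',i}.$$
Consistent families form a linear space. For $K\ge1$ and $\epsilon\in(0,1]$, call a real vector $a$ *exceptional* if
$$\|a\|_\infty>\epsilon\quad\text{and}\quad\sum_i\min\{a_i^2,1\}\le K.$$

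The next lemma is the decoding argument of [17, 18], with a truncated norm in place of the Euclidean norm.

**Lemma 7 (Decoding).** *For all $K,\epsilon,\gamma$ there are $\zeta,\zeta'$ such that, in a No instance of Smooth Label Cover, every consistent family has less than a $\gamma$ fraction of exceptional vectors.*

*Proof.* Choose $\zeta<\frac{\gamma^2}{4}\big(\frac{\epsilon^2}{4K}\big)^2$. This fixes $b$. Then choose $\zeta'\le\frac{\gamma^2}{4}\big(\frac{\epsilon^2}{16Kb^2}\big)^2$.

Suppose that at least a $\gamma$ fraction of the $a_v$ are exceptional. For each such $v$, let
$$L_v=\{i:|a_{v,i}|>\epsilon/2\},\qquad L_v'=\{i:|a_{v,i}|>\epsilon/(4b)\}.$$
Then $1\le|L_v|\le4K/\epsilon^2$ and $|L'_v|\le16Kb^2/\epsilon^2$.

By (S1) and regularity, at most a $\gamma^2/4$ fraction of the edges have an exceptional endpoint $v$ at which $\varphi_{ev}$ is not injective on $L'_v$. By (S3), at least a $\gamma^2/4$ fraction of the edges therefore join two exceptional vertices and are injective at both.

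Let $e=\{v,v'\}$ be such an edge. Take $i$ with $|a_{v,i}|>\epsilon$, and let $k=\varphi_{ev}(i)$. At either endpoint, the preimage of $k$ contains at most one label of $L'$. By (S2), the remaining labels contribute at most $\epsilon/4$ in absolute value.

The sum at $v$ thus exceeds $3\epsilon/4$ in absolute value. By consistency, some $i'\in\varphi_{ev'}^{-1}(k)$ has $|a_{v',i'}|>\epsilon/2$, so $i'\in L_{v'}$.

Now label each exceptional vertex $v$ uniformly at random from $L_v$. The expected fraction of satisfied edges is at least $\frac{\gamma^2}{4}\big(\frac{\epsilon^2}{4K}\big)^2>\zeta$, a contradiction. ∎

Fix a local model as in Theorem 3. Let $\xi_{j1},\xi_{j2},\dots$ be independent copies of $Z_j-\mathbb EZ_j$. For a finite real vector $a$, define
$$R_a(t)=\operatorname*{avg}_j\mathbb E\,h\Big(w_j+td_j+\sum_ia_i\xi_{ji}\Big)+t^2\alpha+\|a\|^2\beta.$$

**Lemma 8 (Other vectors do no better than a Gaussian).** *For every $\gamma>0$ there are $K$ and $\epsilon$, independent of the length of $a$, such that $R_a(t)\ge R-\gamma$ for all $t$ and all non-exceptional $a$.*

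*Proof.* If every $S_j=0$, then $R_a(t)=R(0,t)\ge R$. Assume otherwise.

If $d=0$, we may take $t=0$. If $d\ne0$, we are in case (i), so $\alpha>0$, and the claim is trivial unless $t^2\alpha\le R$. Hence we may restrict $t$ to a compact interval.

*Vectors with $\sum_i\min\{a_i^2,1\}>K$.* In case (i) we have $\beta>0$, and any $K\ge R/\beta$ gives $R_a(t)\ge\|a\|^2\beta\ge R$.

In case (ii), combine Esseen's inequality with $\min\{a_i^2x^2,1\}\ge\min\{a_i^2,1\}\min\{x^2,1\}$. Since every $S_j>0$,
$$\mathbb P\Big(\Big|w_j+\sum_ia_i\xi_{ji}\Big|\le\tau\Big)=O(K^{-1/2}),$$
with a constant depending only on the model and $\tau$. Outside $[-\tau,\tau]$ we have $h=\tau^2$, and $R\le R(0,0)\le\tau^2$. So a large $K$ suffices. Fix this $K$.

*The remaining vectors.* These have $\|a\|_\infty\le\epsilon\le1$, and therefore $\|a\|^2\le K$. Suppose that no $\epsilon$ works. Then there are sequences with
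$$\|a^{(k)}\|_\infty\to0,\qquad\|a^{(k)}\|\to s,\qquad t_k\to t,\qquad R_{a^{(k)}}(t_k)<R-\gamma.$$
The $\xi_{ji}$ are bounded, so by Lindeberg's theorem $\sum_ia_i^{(k)}\xi_{ji}$ converges in law to $sG_j$. These sums have uniformly bounded fourth moments, and $h$ is continuous with quadratic growth. Hence $R_{a^{(k)}}(t_k)\to R(s,t)\ge R$, a contradiction. ∎

**Proof of Theorem 3.** We may assume $R>\gamma$, after decreasing $\gamma$ if $R>0$. If $R=0$, the No condition always holds, and the construction below still gives the Yes condition.

Choose a small $\gamma'>0$ and a large integer $T$ such that
$$(1-\Gamma/T)(1-\gamma')(R-\gamma')\ge R-\gamma,\qquad 1-\Gamma/T\ge\eta,\qquad 2\Gamma/T\le\gamma.$$
Take $K,\epsilon$ from Lemma 8 and then $\zeta,\zeta'$ from Lemma 7, both applied with $\gamma'$. Start from a Smooth Label Cover instance with these parameters.

*Construction.* Realize all pairs $(Z_j,A_j)$ on one finite uniform probability space $\Omega$. A *site* is a triple $(v,j,\omega)\in\mathcal V\times[n_0]\times\Omega^r$. Functions from sites to $\mathbb R^M$ carry the inner product averaged over sites. Regard $w$ and $d$ as such functions, depending only on $j$.

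For a consistent family $a$, put
$$e_a(v,j,\omega)=\sum_{i=1}^ra_{v,i}\big(Z_j(\omega_i)-\mathbb EZ_j\big).$$
Let $E_1$ be the span of $d$, and let $E_2$ be the space of all $e_a$. These spaces are orthogonal, because $e_a$ has mean zero over $\omega$. Moreover,
$$\kappa_1\|td\|^2=t^2\alpha,\qquad\kappa_2\|e_a\|^2=\beta\operatorname*{avg}_v\|a_v\|^2.$$

Let $\Sigma_0$ act as $\kappa_i\Gamma/(\kappa_i+\Gamma)$ on $E_i$, and as $\Gamma$ on the orthogonal complement of $E_1\oplus E_2$. Minimizing separately in each eigenspace gives
$$\langle x,\Sigma_0x\rangle=\min_{t,\,a}\Big[\Gamma\|x-td-e_a\|^2+t^2\alpha+\beta\operatorname*{avg}_v\|a_v\|^2\Big].\tag{6}$$

The output instance has $T$ cells at each site $(v,j,\omega)$, all with weight $w_j$. Let $\Pi$ be the $T\times T$ matrix with all entries $1/T$, and set
$$\Sigma=\Sigma_0\otimes\Pi+(1-\Gamma/T)\,I\otimes(I-\Pi).$$
Its eigenvalues lie in $[\eta,\Gamma]$. Its diagonal blocks lie between $(1-2\Gamma/T)I$ and $I$. The histogram is that of $(w_j)$. The number of cells is linear in $|\mathcal V|$, and $\Sigma$ is a rational matrix computable by Gaussian elimination.

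For any $c$, let $m$ and $\mathrm{var}$ denote the mean and the total variance of its $T$ cells at each site. Then
$$\mathrm{Err}(c)/n=\langle m-w,\Sigma_0(m-w)\rangle+(1-\Gamma/T)\operatorname{avg}(\mathrm{var}).\tag{7}$$

*Completeness.* Let $i(v)$ be a labeling that satisfies every edge. The indicator vectors $a_v$ of these labels form a consistent family, and
$$(w+d+e_a)(v,j,\omega)=Z_j(\omega_{i(v)}).$$
Give all $T$ cells at this site the projection of $Z_j(\omega_{i(v)})$ onto $A_j(\omega_{i(v)})$. The resulting vector has size at most $q_0n$. By (7), and (6) with $t=1$, its error is at most $\rho_0n$.

*Soundness.* Let $c$ be any vector in the format. Let $t,a$ attain the minimum in (6) for $x=m-w$, and put $z=w+td+e_a$.

At each site, a uniformly chosen one of the $T$ cells, together with its cheapest pattern, is an admissible pair in (1). Therefore
$$\Gamma\|m-z\|^2+\mathrm{var}+\tau^2\cdot(\text{mean price})\ge h(z)$$
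at that site. Combining this with (6) and (7),
$$\frac{\mathrm{cost}(c)}n\ge\Big(1-\frac\Gamma T\Big)\Big[\operatorname{avg}h(z)+t^2\alpha+\beta\operatorname*{avg}_v\|a_v\|^2\Big]=\Big(1-\frac\Gamma T\Big)\operatorname*{avg}_vR_{a_v}(t).$$

In a No instance, Lemmas 7 and 8 give $R_{a_v}(t)\ge R-\gamma'$ for at least a $1-\gamma'$ fraction of the vertices. The other terms are nonnegative. Hence $\mathrm{cost}(c)\ge(R-\gamma)n$. ∎

### B.3 Optimality of pruning by sensitivity

We build a local model whose variances occupy many widely separated scales. Any Gaussian shift is then too small to matter on some cells, and too large to help on almost all the others.

**Lemma 9 (Separated scales).** *Consider the unstructured format with any rational $q\in(0,1)$, or an $N{:}M$ format with $q=N/M$. For every rational histogram and $\gamma>0$, there are pairs $(Z_j,A_j)$ with this histogram such that:*

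- *$d=0$, $S_j\succ0$, and $Z_j\in A_j$ always;*
- *$q_0=q$ in the unstructured format;*
- *$R\ge\operatorname{avg}_jh(w_j)-\gamma$ for all $\kappa_1,\kappa_2\ge0$.*

*Proof.* We first show that there are $0<\sigma_0<\sigma_1$ with the following property. If $G$ is a centered Gaussian with $\sigma^2I\preceq\operatorname{Cov}G\preceq2\sigma^2I$ and $\sigma\notin(\sigma_0,\sigma_1)$, then
$$\mathbb E\,h(w_j+G)\ge h(w_j)-\gamma/2\quad\text{for every }j.\tag{8}$$

For small $\sigma$, this follows from the Lipschitz continuity of $\sqrt h$.

For large $\sigma$, note that $h(z)\ge h(w_j)$ outside a bounded-width neighborhood of finitely many proper subspaces. In the unstructured format this holds because $h$ equals its maximum $\tau^2$ outside $[-\tau,\tau]$. In the $N{:}M$ format it follows from (4). The point $w_j+G$ lies in that neighborhood with probability $O(1/\sigma)$. This proves (8).

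Choose integers $\Lambda>\sigma_1/\sigma_0$, $\Delta_0\ge\max\{1,\max_j\|w_j\|\}$ and $L\ge\max\{1,2\max_jh(w_j)/\gamma\}$. Put $\Delta_k=\Lambda^k\Delta_0$. Replace each cell $j$ by $L$ copies $(j,k)$, $k\in[L]$. This preserves the histogram.

Let $U\subseteq[M]$ be a random set. In the unstructured format it is $\{1\}$ with probability $q$ and empty otherwise. In the $N{:}M$ format it is a uniform $N$-subset. Let $A_{jk}$ be the coordinate subspace of $U$. Using independent fair signs, define the coordinates of $Z_{jk}$ by
$$(Z_{jk})_l=\mathbf 1[l\in U]\,\frac{w_{j,l}\pm\Delta_k}{q}.$$
Then $Z_{jk}\in A_{jk}$ and $\mathbb EZ_{jk}=w_j$.

The signs contribute $(\Delta_k^2/q)I$ to the covariance. The rest is positive semidefinite with trace at most $\|w_j\|^2/q$. Hence
$$(\Delta_k^2/q)I\preceq S_{jk}\preceq2(\Delta_k^2/q)I.$$

For any $s\ge0$, at most one index $k$ has $s\Delta_k/\sqrt q\in(\sigma_0,\sigma_1)$. Inequality (8) applies to all other indices. The one remaining index lowers the average by at most $\max_jh(w_j)/L\le\gamma/2$. ∎

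**Proof of Theorem 4.** *(a)* Take probabilities $p_j$ attaining $H(\mu)$, and the values $y$ from (5). Apply Lemma 1 with $u=0$.

*(b)* Since $\psi$ is convex, Lagrangian duality gives
$$H(\mu)=\sup_{\tau>0}\Big[\operatorname*{avg}_jh(w_j)-\tau^2\mu\Big],$$
where $h$ depends on $\tau$. Fix a rational $\tau$ that attains the supremum within $\gamma/3$.

Take the model of Lemma 9 with accuracy $\gamma/3$ and $\kappa_1=\kappa_2=0$. It has $q_0=q$ and $\rho_0=0$. Apply case (ii) of Theorem 3 with $\eta=0$ and accuracy $\gamma/3$.

Yes instances have a $(q,0)$-ticket. In No instances, every $c$ with at most $\mu n$ nonzero weights satisfies
$$\mathrm{Err}(c)/n\ge R-\gamma/3-\tau^2\mu\ge H(\mu)-\gamma.$$
As noted in Section 3, this bound extends to all functions of $\mu n$ Gaussian inputs.

*(c)* All prices are zero, so cost equals error. The upper bound is Lemma 1 with $u=0$. For the lower bound, take the model of Lemma 9 with accuracy $\gamma/2$. Choose $\kappa_1=\kappa_2>0$ so small that $\rho_0=\beta\le\gamma$. Apply case (i) of Theorem 3 with $\eta=0$ and accuracy $\gamma/2$. ∎

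**Proof of Corollary 5.** Apply Theorem 4(b) with $\Gamma=1$, all weights equal to one, and a small accuracy $\gamma'$. Then $H(\mu)=1-\mu$, and $X=\langle w,x\rangle$ has variance at most $n$. In the Yes case, the sparse neuron equals $f$ almost surely.

In the No case, let a network read the inputs in $J$, where $|J|\le\mu n$. Write $X=\hat X+X'$ with $\hat X=\mathbb E[X\mid x_J]$. The two terms are independent centered Gaussians, and
$$\operatorname{Var}X'/\operatorname{Var}X\ge1-\mu-\gamma'.$$
The best guess of the sign of $X$ from $x_J$ is the sign of $\hat X$. It is wrong with probability $\frac1\pi\arcsin\sqrt{\operatorname{Var}X'/\operatorname{Var}X}$.

Any output within relative error $\varepsilon<1$ of $f(x)$ is positive exactly when $X>0$. So the network fails with at least this probability. Taking $\gamma'$ small completes the proof. ∎

### B.4 Universal optimality

**Solving the relaxation.** The point $\bar u=0$, $Y=I$, $P_{jA}=Q_j/|\mathcal A|$ lies in the relative interior of the first three constraints of (2). Only the restriction of $(\bar u,Y)$ to the range of $B$ matters, and there the objective bounds $Y$ because $\eta>0$.

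The ellipsoid method therefore finds, in polynomial time, a rational point that satisfies these three constraints exactly and has size at most $(q+\gamma)n$ and value at most $(\rho+\gamma)n$. The last bound uses Lemma 2. This is the point returned by Relax.

Put $\eta'=\eta/(1-\eta/\Gamma)$. Comparing eigenvalues gives $\Sigma B\succeq\eta'B^2$, and hence
$$\alpha\ge\eta'\operatorname*{avg}_j\|d_j\|^2,\qquad\beta\ge\eta'\operatorname*{avg}_j\operatorname{tr}S_j.\tag{9}$$
Also, $\alpha=0$ if $d=0$, and $\beta=0$ if all $S_j=0$.

**Proof of Theorem 6(a).** Apply Lemma 1 with $u=t\bar u+sg$ and average over $g$. The trial $(s,t)$ has expected cost at most $nR(s,t)$.

Only pairs with $t^2\alpha\le R(0,0)$ and $s^2\beta\le R(0,0)$ can improve on $(0,0)$. By (9) and the Lipschitz continuity of $\sqrt h$, the function $\sqrt{R(s,t)}$ is $\sqrt{1+\Gamma/\eta}$-Lipschitz in each of $t\sqrt\alpha$ and $s\sqrt\beta$.

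A uniform grid in these two variables, of size polynomial in $R(0,0)/\gamma$ and $\Gamma/\eta$, thus contains a pair with $R(s,t)\le R+\gamma/2$. If $\alpha=0$ or $\beta=0$, the corresponding parameter is set to zero. The remaining $\gamma/2$ absorbs finite precision. Returning the cheapest trial can only lower the expected cost. ∎

**Proof of Theorem 6(b).** We turn the computed point into a local model with the same $d_j$, $S_j$, $\alpha$ and $\beta$, and hence the same $R$.

For a small rational $\gamma'>0$, put
$$P'_{jA}=(1-\gamma')P_{jA}+\gamma'Q_j/|\mathcal A|.$$
These matrices are positive semidefinite, sum to $Q_j$, and have positive corner entries $p_{jA}=(P'_{jA})_{00}$. For small $\gamma'$, the size and the value each change by at most $\gamma$ per cell.

Each $P'_{jA}/p_{jA}$ is the second-moment matrix of $(1,Z)$ for a rational mean $m$ and a rational covariance $S\succeq0$. To realize it, use Gaussian elimination to write $S=\sum_k\delta_kx_kx_k^\top$ with rational vectors $x_k$ and rational $\delta_k\ge0$. Set $Z=m+\sum_kX_kx_k$. Here the $X_k$ are independent, and $X_k$ equals each of $\pm N_k$ with probability $\delta_k/(2N_k^2)$ and is zero otherwise, for a large integer $N_k$.

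Let $A_j=A$ with probability $p_{jA}$, and draw $Z_j$ from the corresponding law. Then $(1,Z_j)$ has second-moment matrix $Q_j$, so $Z_j$ has mean $w_j+d_j$ and covariance $S_j$. Also,
$$\mathbb E\operatorname{dist}(Z_j,A_j)^2=\sum_A\langle D_A,P'_{jA}\rangle,\qquad\mathbb E\,\ell(A_j)=\sum_A\ell(A)\,p_{jA}.$$

Set $\kappa_1=\alpha/\operatorname{avg}_j\|d_j\|^2$ and $\kappa_2=\beta/\operatorname{avg}_j\operatorname{tr}S_j$, using $\eta'$ when a denominator vanishes. By (9) we have $\kappa_i\ge\eta'>0$, which is equivalent to $\kappa_i\Gamma/(\kappa_i+\Gamma)\ge\eta$.

Since $\langle\Sigma B,Y\rangle=n(\alpha+\beta)$, this model has $q_0\le q+2\gamma$ and $\rho_0\le\rho+2\gamma$. Case (i) of Theorem 3 completes the proof. ∎
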